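# The Cost of Maximum-Entropy Control of Feature Heterophily in Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of generating node features that have a prescribed heterophily and are otherwise as random as possible. For unit-norm features of dimension $d$ on $n$ nodes, this maximum-entropy law is the $O(d)$ spin model. We prove two results. (i) For every coupling matrix of bounded spectral width and $\sqrt{n\log n}\ll d\le n$, the law can be sampled in total variation in time $\exp(O((n/d)^2\log^3 n))$. This covers every graph and every heterophily level bounded away from the two extremes. (ii) The exponent 2 is optimal. For each width greater than one and $d=n^a$, sampling is NP-hard for all $0<a<1$, and under the randomized exponential time hypothesis it needs time $\exp((n/d)^{2-o(1)})$ for all $2/3\le a<1$. So features of extreme heterophily are easy to find from dimension $\sqrt{2n}$ on, while typical features remain hard to generate up to dimension $n^{1-o(1)}$.

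## 1. Introduction

Benchmarks for graph learning and topology inference need node features whose alignment with the graph can be set at will. Wang, Ma, Mateos and Ruiz [1] obtain such features by filtering white noise. They compute the limiting heterophily on graphon samples when the dimension $d$ and the number of nodes $n$ are polynomially related. Their score also responds to the size of the features: rescaling the filter changes it without changing any angle between neighbors. A generator that isolates heterophily should fix the norms, meet the target, and add no other structure. These requirements single out the maximum-entropy law. We ask where in the polynomial regime of [1] this law can be sampled.

We give an algorithm and a lower bound. The algorithm runs in time $\exp(\tilde O((n/d)^2))$ at every fixed temperature, with no assumption on the graph. It is subexponential for $d=n^a$ with $a>1/2$, and quasi-polynomial for $d\ge n/\mathrm{polylog}\,n$. We know of no earlier subexponential sampler in this generality, even for $d=n/2$. The lower bound shows that the running time is optimal, up to $n^{o(1)}$ in the exponent, for $2/3\le a<1$.

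Both results come from one mechanism. About $n/d$ collective modes of the features can behave non-convexly, and rotation invariance reduces them to a Gram matrix with $(n/d)^2$ entries. Once that matrix is fixed, the remaining law is essentially log-concave. Conversely, the matrix can encode a satisfiability problem with nearly $(n/d)^2$ variables. These are worst-case complexity results, and we report no experiments.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. The letters $K$ and $c$ denote positive constants that may change from line to line.

### 2.1. Graph signals and feature heterophily

Let $\mathcal L$ be the Laplacian of a weighted undirected graph, rescaled so that $\|\mathcal L\|\le1$. For a simple graph one may divide by $n$, as in [1], or by twice the maximum degree. A feature matrix $X\in\mathbb R^{n\times d}$ has unit rows $x_1,\dots,x_n$. Its feature heterophily is
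$$h(X)=\tfrac1n\operatorname{Tr}(\mathcal LXX^\top),$$
and $[h_{\min},h_{\max}]$ denotes the range of $h$.

### 2.2. Maximum-entropy features

**Definition 1.** Let $\omega$ be the uniform law on the unit sphere of $\mathbb R^d$. For a symmetric matrix $J$, set
$$\mu_J(dX)\propto\exp\big(\tfrac d2\langle J,XX^\top\rangle\big)\prod_i\omega(dx_i).$$
The *width* of $J$ is $\lambda_{\max}(J)-\lambda_{\min}(J)$.

By the Gibbs variational principle, $\mu_{b\mathcal L}$ has the largest entropy among all laws with the same mean heterophily. A general $\mu_J$ plays the same role when the mean of $|x_i-x_j|^2$ is prescribed edge by edge. The factor $d$ is the usual scaling for the large-$d$ limit of the $O(d)$ model [2, 3].

For width below one, Bauerschmidt and Bodineau [4] proved a uniform log-Sobolev inequality. Leake and Li [5] give spectral gaps under a related row-sum condition. For $d=1$, sampling is possible when few eigenvalues lie outside an interval of length less than one [6], and it is NP-hard at each width above one [7]. For $d>n$, the matrix $Q=XX^\top$ has a log-concave density proportional to $(\det Q)^{(d-n-1)/2}e^{d\langle J,Q\rangle/2}$, so sampling takes polynomial time.

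Optimization becomes easy much earlier. For $d\ge\sqrt{2n}$, maximizing $\langle J,XX^\top\rangle$ is a semidefinite program [8, 9]. Li and Erdogdu [10] analyze Langevin dynamics for this program at very low temperature, under a nondegeneracy assumption.

### 2.3. Log-concave sampling and matrix concentration

We use Prékopa's theorem [11] that marginals of log-concave functions are log-concave, and the following two facts.

**Fact 1** (Lovász and Vempala [12]). Let $U$ be a convex function on $\mathbb R^N$, given by an evaluation oracle, with $|x|^2/T-T\le U(x)\le T(1+|x|^2)$. In time $\mathrm{poly}(N,T,1/\delta)$ one can sample the law proportional to $e^{-U}$ within total variation $\delta$. In the same time one can estimate $\int e^{-U}$ within a factor $1\pm\delta$, with failure probability $\delta$.

**Fact 2** (Talagrand's comparison theorem [13, §8.6] and the bound for Gaussian matrix series [14]). Suppose $\xi\in\mathbb R^n$ satisfies $\mathbb P(|\langle u,\xi\rangle|>t|u|)\le2e^{-t^2}$ for all $u$ and $t>0$. Then for symmetric $n\times n$ matrices $A_i$,
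$$\mathbb E\Big\|\sum_i\xi_iA_i\Big\|\le K\Big(\log n\,\Big\|\sum_iA_i^2\Big\|\Big)^{1/2}.$$

## 3. Theoretical Results

We first construct a log-concave majorant of the model and give a condition under which it is tight. We then use it to sample, and finally show that the resulting cost is necessary.

**A log-concave majorant.** The algorithm works in the following regime.

**Assumption 3.1.** The width of $J$ is at most $\beta$. With $B=\beta+1$ and a large absolute constant $K_0$, we have $K_0B\sqrt{n\log n}\le d\le n$.

Adding a multiple of $I$ to $J$ does not change $\mu_J$, so take $I\preceq J\preceq BI$. Apply the Hubbard–Stratonovich transform $Y=JX+J^{1/2}W/\sqrt d$, where $W$ is a standard Gaussian matrix. Given the rows $y_i$ of $Y$, the $x_i$ are independent with von Mises–Fisher laws proportional to $e^{d\langle y_i,x\rangle}\omega(dx)$. It therefore suffices to sample $Y$. Its law $\nu$ has density proportional to $e^{-U}$, where
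$$U(Y)=\tfrac d2\Psi(YY^\top),\qquad \Psi(Q)=\langle J^{-1},Q\rangle-\sum_i\phi(Q_{ii}),\qquad \phi(t)=\tfrac2d\log\int e^{d\sqrt t\,\langle e_1,x\rangle}\omega(dx).$$

A *state* $\mathsf s$ of depth $s$ consists of orthonormal vectors $v_1,\dots,v_s\in\mathbb R^n$ and *pins* $z_1,\dots,z_s\in\mathbb R^d$, where $z_l$ is supported on the first $l$ coordinates. It defines
$$\mathcal Y=\{Y:Y^\top v_l=z_l\text{ for all }l\le s\},\qquad H=\{v_1,\dots,v_s\}^\perp,$$
and the relaxed potential
$$U_H(Y)=\tfrac d2\min\{\Psi(YY^\top+P):P\succeq0,\ \operatorname{range}P\subseteq H\}\le U(Y).$$

Let $Z(\mathsf s)\le Z^+(\mathsf s)$ be the integrals of $e^{-U}$ and $e^{-U_H}$ over $\mathcal Y$. Let $\nu_{\mathsf s}$ and $\nu^+_{\mathsf s}$ be the corresponding probability laws. Finally, put $C=d\,\mathbb E_{\nu_{\mathsf s}^+}[\mathbf y\mathbf y^\top]$, where $\mathbf y\in H$ is the last column of $Y$.

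**Proposition 3.1** (Tightness of the majorant). *Suppose Assumption 3.1 holds and $s\le d/2$. Then $U_H$ is convex on $\mathcal Y$. Moreover, for an absolute constant $c_0>0$,*
$$\|C\|\le\tau:=\frac{c_0d}{\log n}\quad\Longrightarrow\quad Z(\mathsf s)\ge\tfrac12Z^+(\mathsf s).$$

*Proof.* See Section 4.2. ∎

The hypothesis concerns only the log-concave law $\nu_{\mathsf s}^+$, so it can be tested efficiently. When it holds, rejection sampling produces $\nu_{\mathsf s}$. When it fails, the top eigenvector of $C$ gives the next direction to pin.

**Sampling at every fixed temperature.**

**Theorem 1** (Upper bound). *Under Assumption 3.1, for $e^{-n}\le\varepsilon\le1/2$, a randomized algorithm samples $\mu_J$ within total variation $\varepsilon$ in time*
$$\varepsilon^{-K}\exp\!\big(K(1+\beta)^4(n/d)^2\log^3n\big),$$
*where $K$ is an absolute constant.*

*Proof outline.* Each pin has one of two effects. Either it captures a squared norm of order $\tau$, out of a total of $O(B^2n)$, or it falls in a set of probability at most $2^{-d/2}$ under the majorant. The majorant initially overestimates the total mass by a factor of only $e^{O(B^2n)}$. Hence $R=O(B^2(n/d)\log n)$ pins suffice. They have $O(R^2)$ coordinates, which we guess and reweight. Section 4.3 gives the proof. ∎

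Pinning until the remainder is simple is in the spirit of correlation rounding [15]. Nested upper bounds on partition functions were used for sampling by Huber [16].

**Corollary 1** (Heterophily control). *Fix $\eta>0$. Let $K_\eta\sqrt{n\log n}\le d\le n$ and $e^{-n}\le\varepsilon\le 1/2$. For every graph and every target $h_0\in[h_{\min}+\eta,h_{\max}-\eta]$, one can find, with probability $1-\varepsilon$, a number $b$ with $|\mathbb E_{\mu_{b\mathcal L}}h-h_0|\le\varepsilon$, and sample $\mu_{b\mathcal L}$ within total variation $\varepsilon$. The total time is $\varepsilon^{-K}\exp(K_\eta(n/d)^2\log^3n)$.*

*Proof.* Write $\bar h(b)=\mathbb E_{\mu_{b\mathcal L}}h$. Moving each row of a maximizer by at most $\eta/4$ lowers $h$ by at most $\eta/2$. The matrices obtained this way have $\omega^{\otimes n}$-measure at least $(\eta/12)^{nd}$. The log-partition function is convex in $b$ and vanishes at $0$, so for $b>0$,
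$$\bar h(b)\ge h_{\max}-\eta/2-(2/b)\log(12/\eta).$$
The same argument applies to $h_{\min}$. Thus $h_0$ is attained with $|b|\le4\eta^{-1}\log(12/\eta)$. Since $0\le\bar h'\le nd$, bisection with Monte Carlo estimates from Theorem 1 finds $b$. ∎

**Optimality of the exponent.** The randomized exponential time hypothesis (ETH) states that, for some $c>0$, no randomized algorithm decides 3SAT with $m$ clauses in time $2^{cm}$ [17].

**Theorem 2** (Lower bound). *Fix $\beta>1$ and $a\in(0,1)$, and let $d=\lfloor n^a\rfloor$. Consider algorithms that sample $\mu_J$ within total variation $1/3$ for all $J$ of width at most $\beta$.*

1. *None runs in polynomial time, unless $\mathrm{NP}=\mathrm{RP}$.*
2. *Under ETH, none runs in time $\exp(n^{\min(a,\,2-2a)-\epsilon})$, for any fixed $\epsilon>0$.*

*Proof outline.* We encode $r^{2-o(1)}$ Boolean variables in linear constraints on an $r\times r$ orthogonal matrix, using the Ruzsa–Szemerédi construction [18]. A spin system on $O(rd)$ nodes imposes these constraints on the Gram matrix of $2r$ collective modes. Orthogonality is not a convex constraint, and we impose it through the entropy of $O(d)$ auxiliary modes. This is the order-by-disorder effect known from frustrated magnets [19]. Section 4.4 gives the proof. ∎

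The condition $\beta>1$ meets the high-temperature threshold of [4]. The hard matrices may have entries of both signs, so they correspond to control of heterophily edge by edge. We do not claim hardness for the subfamily $J=b\mathcal L$ with $b$ bounded. For $a<2/3$, the exact exponent remains open.

**Example 3.1** (Nearly linear dimension). For $d=n/\log n$, every heterophily level bounded away from the extremes can be generated with maximum entropy, on any graph, in time $\exp(O(\log^5n))$.

**Example 3.2** (Dimension $n^{3/4}$). Here nearly extremal features can be found in polynomial time. Sampling at a fixed width above one has worst-case cost $\exp(n^{1/2+o(1)})$ under ETH.

## 4. Appendix

### 4.1. The single-site function

Let $d\ge4$, and let $j_l>d/2-1$ be the positive zeros of the Bessel function of order $d/2-1$. The product formula [20, Ch. 15] gives
$$\phi(t)=\tfrac2d\sum_l\log(1+d^2t/j_l^2).$$
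The second and fourth moments of $\omega$ give $\phi'(0)=1$ and $\phi''(0)=-d/(d+2)$. Hence
$$\phi'(t)=\mathbb E\frac1{1+\chi t}\quad\text{for a random variable }\chi\in(0,16]\text{ with }\mathbb E\chi=\frac d{d+2}.\tag{1}$$
In particular $0<\phi'\le1$ and $0\le-\phi''(t)\le\min(1,1/(4t))$, so $\Psi$ is convex. The definition of $\phi$ also gives $0\le\phi(t)\le2\sqrt t$.

Extend $\phi$ by $\phi(t)=t$ for $t<0$. For $t>0$ and all real $u$,
$$0\le\phi(t)+\phi'(t)u-\phi(t+u)\le\min(u^2/2,\ 2u^2/t).\tag{2}$$
For the last bound, use the estimate on $\phi''$ if $|u|\le t/2$, and $0\le\phi'\le1$ otherwise.

Finally, $2\sqrt t\le t/(2B)+2B$ yields
$$\Psi(Q)\ge\frac{\operatorname{Tr}Q}{2B}-2Bn,\qquad \frac{d\|Y\|_F^2}{4B}-Bnd\le U_H(Y)\le\frac d2\|Y\|_F^2.\tag{3}$$

### 4.2. Proof of Proposition 3.1

Probabilities and expectations in this section refer to $\nu^+_{\mathsf s}$. Write $q_i=|y_i|^2$, and define
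$$G(q)=\min_P\Big[\langle J^{-1},P\rangle-\sum_i\phi(q_i+P_{ii})\Big],$$
where $P$ ranges over positive semidefinite matrices with range in $H$. Then $U_H=\frac d2[\langle J^{-1},YY^\top\rangle+G(q)]$.

**Convexity.** For $Y_0,Y_1\in\mathcal Y$ and $Y_t=(1-t)Y_0+tY_1$,
$$(1-t)Y_0Y_0^\top+tY_1Y_1^\top=Y_tY_t^\top+t(1-t)(Y_1-Y_0)(Y_1-Y_0)^\top.$$
The last matrix is positive semidefinite with range in $H$, so it can be absorbed into $P$. Since $\phi$ is concave,
$$(Y,u)\mapsto\langle J^{-1},YY^\top\rangle+G(q+u)\quad\text{is jointly convex on }\mathcal Y\times\mathbb R^n.\tag{4}$$
Taking $u=0$ shows that $U_H$ is convex.

Let $P$ be a minimizer and put $\theta_i=\phi'(q_i+P_{ii})$. Freezing $P$ and using (2) gives
$$G(q+u)\le G(q)-\langle\theta,u\rangle+\sum_i\min(u_i^2/2,\ 2u_i^2/q_i).\tag{5}$$
As $G$ is convex, it is differentiable with Lipschitz gradient $-\theta$.

Let $M$ be the compression of $J^{-1}-\operatorname{diag}\theta$ to $H$. Optimality under rescaling of $P$ gives $\langle M,P\rangle=0$. So $M\succ0$ forces $P=0$, and hence $U_H=U$. It remains to prove $\mathbb P(M\succ0)\ge1/2$.

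**A small-ball bound.** We claim that for an absolute constant $c_1>0$ and every $v\in\mathbb R^n$,
$$\mathbb P\big(|Y^\top v|^2<c_1v^\top Cv\big)\le2^{-d/2}.\tag{6}$$
This bound does not require $\|C\|\le\tau$.

Assume $v^\top Cv>0$. The last $D=d-s\ge d/2$ coordinates of $Y^\top v$ form a vector $\zeta$ with $\mathbb E|\zeta|^2\ge v^\top Cv/2$. It has a positive, rotation-invariant, log-concave density $f(|\zeta|)$.

Choose $\ell$ with $f(\ell)=e^{-D}f(0)$. Comparing with the mass of the ball of radius $\ell$ gives $\mathbb P(|\zeta|\le\ell/(2e))\le2^{-D}$. For $x\ge1$, log-concavity gives $f(x\ell)\le e^{-Dx}f(0)$. Therefore
$$\mathbb E|\zeta|^2\le\ell^2\Big(16+D\int_4^\infty x\,(xe^{1-x})^D\,dx\Big)\le K\ell^2,$$
and (6) follows.

**The mean of $M$.** Let $g\in H$ be the gradient of $U_H$ in the last column $\mathbf y$. It is locally Lipschitz, with derivatives of polynomial growth. By (3), we may integrate by parts:
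$$\mathbb E\,g\mathbf y^\top=I_H,\qquad\mathbb E\,gg^\top=\mathbb E\,\nabla_{\mathbf y}^2U_H.$$
Freezing $P$ gives a smooth function that touches $U_H$ from above. Hence almost everywhere, as forms on $H$,
$$\nabla_{\mathbf y}^2U_H\preceq dM-2d\operatorname{diag}\big(\phi''(q_i+P_{ii})Y_{id}^2\big)\preceq dM+\tfrac d2\operatorname{diag}(Y_{id}^2/q_i).$$

The last $d-s$ columns are exchangeable, so $\mathbb E[Y_{id}^2/q_i]\le2/d$, with the convention $0/0=0$. The matrix Cauchy–Schwarz inequality gives $\mathbb E\,gg^\top\succeq dC^{-1}$ on $H$. With $\bar M=\mathbb EM$, we obtain $\bar M\succeq C^{-1}-I_H/d$. Since $\|C\|\le d/2$,
$$C^{1/2}\bar MC^{1/2}\succeq\tfrac12I_H.\tag{7}$$

**The fluctuations of $M$.** By (4) and Prékopa's theorem, the function
$$u\mapsto\log\mathbb E\exp\big(-\tfrac d2[G(q+u)-G(q)]\big)$$
is concave. It vanishes at $0$ and has gradient $\frac d2\bar\theta$ there, where $\bar\theta=\mathbb E\theta$. It is therefore at most $\frac d2\langle\bar\theta,u\rangle$. Insert (5) and replace $u$ by $2u/d$ to get
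$$\mathbb E\exp\Big(\langle u,\theta-\bar\theta\rangle-\frac4d\sum_i\frac{u_i^2}{q_i}\Big)\le1.\tag{8}$$

Let $\mathcal E$ be the event that $q_i\ge c_1C_{ii}$ for all $i$. By (6), $\mathbb P(\mathcal E^c)\le n2^{-d/2}\le1/4$. Put
$$\xi_i=\sqrt{dC_{ii}}\,(\theta_i-\bar\theta_i)\mathbf 1_{\mathcal E}.$$
Then (8) gives $\mathbb E[e^{\langle u,\xi\rangle};\mathcal E]\le e^{4|u|^2/c_1}$. By Chernoff's bound, a constant multiple of $\xi$ satisfies the hypothesis of Fact 2.

Set $A_i=C^{1/2}e_ie_i^\top C^{1/2}/\sqrt{dC_{ii}}$, or $A_i=0$ if $C_{ii}=0$. Then $\sum_iA_i^2=C/d$, and on $\mathcal E$,
$$C^{1/2}(\bar M-M)C^{1/2}=\sum_i\xi_iA_i.$$
Fact 2 bounds the expected norm of the right side by $K\sqrt{c_0}$, which is at most $1/8$ for small $c_0$. So with probability at least $1/2$, the event $\mathcal E$ holds and this norm is less than $1/2$. Then $M\succ0$ by (7). ∎

### 4.3. Proof of Theorem 1

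Write $Z_0$ and $Z_0^+$ for the two integrals at the state of depth zero.

**Lemma 4.1.** $Z_0^+\le e^{12B^2n}Z_0$.

*Proof.* By (3), $\Psi(\Sigma)-\log\det\Sigma$ has a minimizer $\Sigma\succ0$, and $\nabla\Psi(\Sigma)=\Sigma^{-1}$. Convexity and $\Psi(0)=0$ give $\Psi(\Sigma)\le\langle\nabla\Psi(\Sigma),\Sigma\rangle=n$. Hence $\operatorname{Tr}\Sigma\le6B^2n$, again by (3).

The tangent plane $\ell(Q)=\Psi(\Sigma)+\langle\Sigma^{-1},Q-\Sigma\rangle$ lies below $\Psi$ and increases in the semidefinite order. Thus
$$Z_0^+\le Z_\ell:=\int e^{-d\ell(YY^\top)/2}\,dY.$$
Under the law defined by this integrand, the columns of $Y$ are independent $\mathcal N(0,\Sigma/d)$. So $q_i$ has mean $\Sigma_{ii}$ and variance $2\Sigma_{ii}^2/d$. By (2), $\mathbb E(\Psi-\ell)(YY^\top)\le4\operatorname{Tr}\Sigma/d$. Jensen's inequality now gives $Z_0/Z_\ell\ge e^{-2\operatorname{Tr}\Sigma}$. ∎

**An ideal chain.** Let $L=4B\sqrt n$. Let $R$ be the least even integer above $K_1B^2(n/d)\log n$, for a large absolute constant $K_1$. If $K_0$ is large enough, then $R\le d/2$.

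Start at depth zero. At a state of depth $s<R$, use fresh samples from $\nu_{\mathsf s}^+$ to form an empirical estimate $\hat C$ of $C$. Call the estimate *accurate* if $\|\hat C-C\|\le\tau/4$.

- If $\|\hat C\|\le3\tau/4$, stop.
- Otherwise let $v\in H$ be a top unit eigenvector of $\hat C$. Draw $z=Y^\top v$ with $Y\sim\nu_{\mathsf s}$. Rotate the last $d-s$ coordinates so that $z\in\mathbb R^s\times\mathbb R_+\times\{0\}$. Append $(v,z)$ to obtain the next state $\mathsf s_z$.

Also stop at depth $R$. On stopping, draw $Y\sim\nu_{\mathsf s}$ and multiply it on the right by a Haar orthogonal matrix. By successive conditioning and rotation invariance, the output has law $\nu$, whatever the estimates are.

In polar coordinates, the pin $z\in\mathbb R^s\times\mathbb R_+$ has density
$$w_s(z)\,m(z),\qquad w_s(z)=|\mathbb S^{d-s-1}|\,z_{s+1}^{d-s-1},\qquad m(z)=\frac{Z(\mathsf s_z)}{Z(\mathsf s)},\tag{9}$$
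where $z_{s+1}$ now denotes the last coordinate of $z$.

**Lemma 4.2.** *The probability that all estimates are accurate, and that the chain reaches depth $R$ or has a pin longer than $L$, is at most $2e^{-2n}$.*

*Proof.* Gaussian concentration for $W$ shows that $\|Y\|_F\le L$ except with $\nu$-probability $e^{-2nd}$. On this event the squared lengths of the pins sum to at most $L^2$.

Call a pin *short* if $|z|^2<c_1\tau/2$. At most $2L^2/(c_1\tau)\le R/2$ pins are then not short. A path of depth $R$ must therefore have at least $R/2$ short pins.

Shrinking $H$ increases $U_H$, so
$$\int w_s(z)Z^+(\mathsf s_z)\,dz\le Z^+(\mathsf s).$$
If the estimate is accurate, then $v^\top Cv\ge\tau/2$. By (6), the same integral over short pins is at most $2^{-d/2}Z^+(\mathsf s)$.

By (9), the product of the transition densities along a path equals $\big(\prod_sw_s\big)Z(\mathsf s_{\rm end})/Z_0$. Bound $Z(\mathsf s_{\rm end})$ by $Z^+(\mathsf s_{\rm end})$. Fix $R/2$ levels at which the pins are short, and integrate from the last level to the first. Summing over the choice of levels and using Lemma 4.1 gives
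$$2^R\,2^{-dR/4}\,Z_0^+/Z_0\le e^{-2n}.\qquad∎$$

**Lemma 4.3.** *The density (9) is at most $32d^{s+1}$.*

*Proof.* The function $y\mapsto\frac d2\phi(|y|^2)$ is a log-Laplace transform, so it is convex. Also $J^{-1}\preceq I$. Hence $m(z)e^{d|z|^2/2}$ is an integral of log-convex functions and is itself log-convex. It is even in $z_{s+1}$, and so nondecreasing for $z_{s+1}\ge0$. The function $x^{d-s-1}e^{-dx^2/2}$ increases on $[0,1/2]$. It thus suffices to treat $z_{s+1}\ge1/2$.

For $u\in[-1/d,1/d]^{s+1}$, log-convexity gives $m(z+u)+m(z-u)\ge m(z)$. Also $w_s(z\pm u)\ge w_s(z)/16$. Integrating over this cube and using that the total mass is one proves the bound. ∎

**The algorithm.** A *proposal* follows the ideal chain with two changes. Each pin is drawn uniformly from $[-L,L]^s\times[0,L]$, and the final $Y$ is drawn from $\nu^+_{\mathsf s}$. A proposal that reaches depth $R$ gets weight zero. Any other gets weight
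$$\Big(\prod_s2^sL^{s+1}w_s\Big)\,Z^+(\mathsf s_{\rm end})\,e^{U_H(Y)-U(Y)}.$$

Let $\mathcal A$ be the set of paths whose estimates are all accurate, whose pins lie in these boxes, and whose depth is less than $R$. On $\mathcal A$, the weight divided by $Z_0$ is the likelihood ratio of the ideal chain to the proposal. Such a path stops with $\|C\|\le\tau$. By Proposition 3.1 and Lemma 4.3, the ratio is at most
$$T=2\prod_{s<R}32(2Ld)^{s+1}=\exp(O(R^2\log n)).$$

Draw $\lceil T/\varepsilon^2\rceil$ independent proposals and select one with probability proportional to its weight. For any event $F$, the empirical mean of the likelihood ratio times $\mathbf 1_{\mathcal A\cap F}$ has standard deviation at most $\varepsilon$. Its expectation is the ideal probability of $\mathcal A\cap F$. Lemma 4.2 then shows that the selected $Y$ is within $O(\varepsilon+e^{-2n})$ of $\nu$, provided the subroutines are accurate enough.

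To ensure this, run every subroutine with error and failure probability $\delta=(\varepsilon/T)^K$. Evaluating $U_H$ is a bounded convex program. By (3), Fact 1 provides samples from $\nu^+_{\mathsf s}$ and estimates of $Z^+$. By Chebyshev's inequality, polynomially many samples make $\hat C$ accurate. Each call costs $\mathrm{poly}(n,1/\delta)$, and all calls together contribute error $O(\varepsilon)$.

Finally, draw $X$ given $Y$, and rescale $\varepsilon$ by a constant. The total time is $\mathrm{poly}(n,T,1/\varepsilon)$, as claimed. ∎

### 4.4. Proof of Theorem 2

In this section, constants may depend on $\beta$, $a$ and $\epsilon$.

We start from the quasi-linear PCP theorem [21] and the standard gadgets for one-in-three satisfiability. They turn a 3SAT formula with $m$ clauses into a system of $M\le m\,\mathrm{polylog}\,m$ equations
$$\pm\xi_i\pm\xi_j\pm\xi_k=1$$
in variables $\xi_l\in\{\pm1\}$, each occurring $O(1)$ times. If the formula is satisfiable, so is the system. Otherwise every assignment violates $\Omega(M)$ equations.

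**Lemma 4.4** (Orthogonal encoding). *In randomized polynomial time one can construct $r=M^{1/2+o(1)}$ and $O(r^2)$ constraints $u^\top Ov=t$ on an $r\times r$ matrix $O$, with $|u|=|v|=1$ and $|t|\le1$, such that the following hold.*

1. *If the system is satisfiable, then with probability $1-o(1)$ some orthogonal matrix meets all the constraints.*
2. *Suppose $\|OO^\top-I\|_F\le\delta\le1$ and the squared constraint errors sum to at most $\delta^2$. Then from $O$ one can compute an assignment violating $O(r^2\delta^2)$ equations.*

*Proof.* By Behrend's construction [22], there are $s=M^{1/2+o(1)}$ and a set $D$ without three-term progressions that give at least $3M$ triples $(i,i+t,i+2t)\in[s]^3$ with $t\in D$. Give each variable its own triple. We seek
$$O=\begin{pmatrix}\varrho T&\varrho T_5&*&0\\ \varrho\,(T_4\ \ {-I})&0&0&*\\ *&*&*&*\end{pmatrix},\qquad T=\begin{pmatrix}I&T_2\\T_1&T_3\end{pmatrix}.$$
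Here $\varrho>0$ is a small constant and $T_1,\dots,T_4$ are $s\times s$. The block columns of $O$ have widths $2s,s',2s,s$, where $s'=O(s)$ is chosen below, and $r=5s+s'$.

Prescribe the displayed zero and identity blocks. Orthogonality of the first two block rows then says exactly that $T_4^\top=T_2$ and $T_3=T_1T_2$.

For variable $l$ with triple $(i,j,k)$, draw independent random signs $\sigma_l,\sigma'_l$ and write
$$\xi_l=\sigma_l\sqrt s\,(T_1)_{ij},\qquad\xi'_l=\sigma'_l\sqrt s\,(T_2)_{jk}.$$
Prescribe $(T_3)_{ik}=\sigma_l\sigma'_l/s$, and prescribe zero for all unused entries of $T_1$ and $T_2$. Since $D$ has no progression, $(T_1T_2)_{ik}=(T_1)_{ij}(T_2)_{jk}$. Orthogonality thus forces $\xi_l\xi'_l=1$.

It remains to impose the equations $\xi_l=\xi'_l$ and the $M$ given equations. Each meets at most three rows of $T$, and each row meets $O(s)$ equations. Greedily assign each equation one of $s'=O(s)$ columns of $T_5$, so that equations sharing a row get different columns.

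For each row that an equation meets, require its entry in the assigned column to equal $s^{-1/2}$ times the sum of the equation's terms in that row, multiplied by a fresh random sign. Then impose the equation on these entries of the column. Every constraint involves at most four entries of one row or one column, so it has the required form after normalization.

For part 1, fix a solution and set the unused entries of $T_5$ to zero. Each of $T_1,T_2,T_5$ has independent symmetric entries of size $O(s^{-1/2})$. Their norms are therefore $O(1)$ with probability $1-o(1)$ [13, §4.4]. Put $T_3=T_1T_2$ and $T_4=T_2^\top$. For small $\varrho$, the two upper starred blocks can be chosen as matrix square roots that make the first $3s$ rows orthonormal. Complete these rows to an orthogonal matrix.

For part 2, reset the prescribed entries to their exact values. This changes $O$ by at most $\delta$ in Frobenius norm. The first two block rows then give $\|T_1T_2-T_3\|_F=O(\delta)$, so
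$$\sum_l(\xi_l\xi_l'-1)^2=O(s^2\delta^2).$$
The linear equations in $\xi,\xi'$ have total squared error $O(s\delta^2)$. Hence all but $O(s^2\delta^2)$ of the $\xi_l$ lie within $0.1$ of $\pm1$. Since occurrences are bounded, rounding violates $O(s^2\delta^2)$ equations. ∎

**Parameters.** Put $a'=\min(a,2-2a)$ and assume $\epsilon<a'$. Take $n=\lceil M^{1/(a'-\epsilon/2)}\rceil$ and $d=\lfloor n^a\rfloor$. Then
$$rd=o(n),\qquad d^{c}\le r\le d^{1/2-c}.\tag{10}$$

Since $\beta>1$, there is a unique $t_*$ with $\phi'(t_*)=1/\beta$. It lies in $[1-1/\beta,4\beta^2]$, because $1-t\le\phi'(t)\le2/\sqrt t$. Define
$$g(t)=\frac12\Big[\frac{t_*t}{2\beta}-\phi\Big(\frac{t_*t}2\Big)\Big]-\text{const},$$
with the constant chosen so that the minimum is $g(2)=0$. By (1), the following hold uniformly in $d$: the number $\gamma=g''(2)/2$ is bounded away from zero, the first four derivatives of $g$ are bounded, and $g(2+u)\ge c\min(u^2,1)$.

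Put
$$\kappa=\frac{16\gamma}{1+16\gamma},\qquad\lambda=\frac{4-\kappa^2}{3\kappa^2},\qquad q=2r,\qquad d'=d-q-1,\qquad p=\lceil\lambda d'\rceil,\qquad N=\lceil d/r\rceil.$$

**The spin system.** Form a list of $O(r^2)$ *test vectors* in $\mathbb R^r\times\mathbb R^r$. It contains $e_i\pm e_j$ for all $i<j$ in the same half. For each constraint $(u,v,t)$ it also contains
$$\sqrt2\,(u,0),\qquad\sqrt2\,(0,v),\qquad\sqrt{2/(2+t)}\,(u,v).$$

Write a symmetric $q\times q$ matrix as
$$S=\begin{pmatrix}I&O/2\\O^\top/2&I\end{pmatrix}+E,$$
with $E$ block diagonal. Let $\Delta(S)=\sum_\psi(\psi^\top S\psi-2)^2$, summed over the list. Expanding the quadratic forms gives
$$\|E\|_F^2+\sum_{(u,v,t)}(u^\top Ov-t)^2\le K\Delta(S).\tag{11}$$
Moreover, $\Delta(S)=0$ when the left side vanishes.

Let $\Gamma$ be a latent matrix with rows $z_1,\dots,z_q,w_1,\dots,w_p\in\mathbb R^d$. Create the following nodes, each with a field that is linear in $\Gamma$:

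- for each test vector $\psi$, $N$ nodes with field $\sum_i\psi_iz_i$;
- for each $i\le q$ and $j\le p$, two nodes with fields $w_j\pm z_i$.

This makes $O(rd)$ nodes. Pad to $n$ with nodes of field zero.

Let $V\Gamma$ be the matrix of fields multiplied by $\sqrt{t_*/2}$. Give $(\Gamma,X)$ the joint density proportional to
$$\exp\Big(-\frac d2\|\Gamma\|_F^2-\frac d{2\beta}\|V\Gamma\|_F^2+d\langle V\Gamma,X\rangle\Big).$$
The law of $X$ is $\mu_J$ with $J=V(I+V^\top V/\beta)^{-1}V^\top$, and $0\preceq J\preceq\beta I$. Given $X$, the matrix $\Gamma$ is Gaussian. A sampler for $\mu_J$ therefore yields a sampler for the Gram matrix $S=(\langle z_i,z_j\rangle)$.

Integrate out $X$ and the $w_j$, and use the Wishart density. The density of $S$ is then proportional to
$$\pi(S)=(\det S)^{d'/2}e^{-d\operatorname{Tr}S/2}\;\mathcal I(S)^p\,\exp\Big(-Nd\sum_\psi g(\psi^\top S\psi)\Big),$$
where
$$\mathcal I(S)=\mathbb E_{w\sim\mathcal N(0,I/d)}\exp\Big(-d\sum_{i,\pm}g(|w\pm z_i|^2)\Big)\le1.$$

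**Lemma 4.5** (Entropy of an auxiliary mode). *If $\|S\|\le3$, then*
$$\mathcal I(S)\le(1+d^{-c})\,(8\gamma q)^{-1/2}\det(I+16\gamma S)^{-1/2}.$$
*If also $|S_{ii}-1|\le d^{-3}$ for all $i$, the reverse inequality holds with the factor $1-d^{-c}$.*

*Proof.* Put $b_i=|w|^2+S_{ii}-2$ and $u_i=2\langle w,z_i\rangle$, so that $|w\pm z_i|^2=2+b_i\pm u_i$. Consider the region $\sum_i(b_i^2+u_i^2)\le K_2r/d$.

Outside it, both the integrand and its quadratic approximation below are at most $e^{-cK_2r}$. The claimed value is at least $e^{-Kr}$, so this part is negligible for large $K_2$.

Inside the region, Taylor's theorem gives
$$\sum_\pm g(2+b_i\pm u_i)=2\gamma(b_i^2+u_i^2)+O(|b_i|^3+|b_i|u_i^2+u_i^4).$$
Let $\eta=r/\sqrt d\le d^{-c}$. We have $|b_i|=O(\eta)$, $d\sum_iu_i^4=O(\eta^2)$, and $|b_i|u_i^2\le\eta b_i^2+u_i^4/\eta$. Hence
$$d\sum_{i,\pm}g(2+b_i\pm u_i)=(2\gamma+O(\eta))\,d\sum_ib_i^2+8\gamma d\sum_i\langle w,z_i\rangle^2+O(\eta).$$

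Absorb the second term into the Gaussian law of $w$. This produces the factor $\det(I+16\gamma S)^{-1/2}$. Under the new law, $d|w|^2$ is a $\chi^2_{d-q}$ variable plus an independent nonnegative variable of mean at most $q$. Also
$$\sum_ib_i^2\ge q\big(|w|^2+\operatorname{Tr}S/q-2\big)^2,$$
with equality up to $qd^{-6}$ under the extra hypothesis.

By Stirling's formula and (10), the $\chi^2_{d-q}$ density is at most $(1+d^{-c})/\sqrt{4\pi d}$. On any window $d\pm d^{1/2-c'}$ with fixed $c'>0$, it is at least $(1-d^{-c})/\sqrt{4\pi d}$. Both the shift $q$ and the width $\sqrt{d/q}$ are polynomially smaller than $\sqrt d$. The two bounds now follow from
$$\frac1{\sqrt{4\pi d}}\int e^{-2\gamma qx^2/d}\,dx=(8\gamma q)^{-1/2}.\qquad∎$$

**Decoding a sample.** Suppose an orthogonal matrix $O_*$ meets all the constraints. Let $S_*$ be the corresponding matrix with $E=0$. Its eigenvalues are $1/2$ and $3/2$. Integrating over the entrywise $d^{-3}$-neighborhood of $S_*$, Lemma 4.5 and (10) give
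$$\int\pi\ge\pi(S_*)e^{-O(d^{1-c})}\ge e^{-O(rd)}.\tag{12}$$

Since $\log\det S\le\operatorname{Tr}S-q$, we always have
$$\pi(S)\le e^{-\operatorname{Tr}S}e^{-cNd\min(1,\Delta(S))}.$$
The integral of $e^{-\operatorname{Tr}S}$ over the semidefinite cone is $e^{O(r^2\log r)}$. By (12), with probability $1-o(1)$,
$$\Delta(S)\le Kr^2/d.\tag{13}$$
On this event $\|E\|_F=o(1)$ by (11), and so $\|S\|\le3$.

Set $f(x)=\log x-\lambda\log(1+16\gamma x)$. Then
$$F(\sigma):=f(1+\sigma)+f(1-\sigma)=\log(1-\sigma^2)-\lambda\log(1-\kappa^2\sigma^2)+\text{const}.$$
Its derivative in $\sigma^2$ has the sign of $\lambda\kappa^2(1-\sigma^2)-(1-\kappa^2\sigma^2)$. This is a decreasing linear function of $\sigma^2$ that vanishes at $1/4$. Thus $F$ has a unique, nondegenerate maximum on $[0,1)$, at $\sigma=1/2$.

For a small constant $x_0>0$, the function $\tilde f(x)=f(\max(x,x_0))$ is a Lipschitz majorant of $f$. It satisfies
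$$\tilde f(1+\sigma)+\tilde f(1-\sigma)\le F(\tfrac12)-c(\sigma-\tfrac12)^2\qquad(0\le\sigma\le2).$$

Let $\sigma_1,\dots,\sigma_r$ now be the singular values of $O/2$. On the event (13) they are at most $1+o(1)$, and $S-E$ has eigenvalues $1\pm\sigma_l$. The Hoffman–Wielandt inequality gives
$$\operatorname{Tr}f(S)\le rF(\tfrac12)-c\sum_l(\sigma_l-\tfrac12)^2+K\sqrt r\,\|E\|_F.$$
Also $|\operatorname{Tr}S-q|\le\sqrt q\,\|E\|_F$. Combining these bounds with Lemma 4.5 and (11),
$$\log\frac{\pi(S)}{\pi(S_*)}\le-cd\sum_l(\sigma_l-\tfrac12)^2+Kd\sqrt{r\Delta(S)}-cNd\,\Delta(S)+O(d^{1-c}).$$

The two terms involving $\Delta$ sum to at most $Kdr/N=O(r^2)$. The set $\{\|S\|\le3\}$ has volume at most $e^{O(r^2)}$. By (10) and (12), we conclude that $\sum_l(\sigma_l-\frac12)^2\le d^{-c'}$ with probability $1-o(1)$, for some $c'>0$.

Together with (11) and (13), this verifies part 2 of Lemma 4.4 with $\delta=d^{-\Omega(1)}$. The decoded assignment violates $M^{1+o(1)}d^{-\Omega(1)}=o(M)$ equations.

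**Conclusion.** For a satisfiable formula, a sampler with error $1/3$ yields such an assignment with probability at least $2/3-o(1)$. For an unsatisfiable formula, no such assignment exists.

The reduction takes polynomial time. The numbers $t_*$ and $\gamma$ are computed from one-dimensional integrals, and rounding $J$ to inverse-polynomial precision changes $\mu_J$ by $o(1)$. Starting from a slightly smaller $\beta>1$ keeps the width bound after rounding.

A polynomial-time sampler therefore puts 3SAT in RP. A sampler with running time $\exp(n^{a'-\epsilon})$ decides 3SAT in time $\exp(m^{1-\Omega(1)})$, contradicting ETH. ∎
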